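\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\def\ii{\iota}
\def\ee{\mathrm{e}}
\def\HH{\mathrm{H}}
\def\T{\mathrm{T}}
\def\be{\boldsymbol{e}}
\def\bh{\boldsymbol{h}}
\def\bk{\boldsymbol{k}}
\def\bn{\boldsymbol{n}}
\def\cE{\mathcal{E}}
\def\cD{\mathcal{D}}
\def\cN{\mathcal{N}}
\def\cR{\mathcal{R}}
\def\LL{\mathbb{L}}
\def\RR{\mathbb{R}}
\def\ZZ{\mathbb{Z}}
\def\eps{\varepsilon}
\def\tG{\widetilde G}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Op}{Op}

\begin{document}
\title{Number and Location of the Newly Created States of the Discrete Single-curl Operator in Three-dimensional Pasteur Media}
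\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Yee's discretization of Maxwell's equations with Pasteur media, eigenvalues pass through the origin, and create states below the ground state, once the chirality $\gamma$ exceeds a critical value $\gamma_*$. The main theorem of Liang, Guo, Huang, Li and Lin expresses the number $r$ of these events as the rank of a matrix. That rank was only shown to be nonzero, and the events were not located. We determine both their number and their location for Lipschitz media on every Bravais lattice. If $h$ is the mesh size and $m\asymp h^{-3}$ is the number of nodes in the medium, then $r=m+O(h^{-2})$. Under an essentially necessary nonresonance condition, the $j$th event occurs at a value $\gamma_j$ with
\[
 1-\gamma_*^2/\gamma_j^2\asymp h^2+jh^3\qquad\text{uniformly for }1\le j\le r .
\]
We also find the limiting distribution of the $\gamma_j$ on all scales. On the finest scale it is given by the Dirichlet eigenvalues of the plane sections of the medium in seven directions. On coarser scales it does not depend on the shape of the medium. On a fixed grid, we prove an exact signed count of the real eigenvalues without any genericity assumption. In particular, the gap between $\gamma_*$ and the first new state is an effect of the mesh and is of exact order $h^2$.
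\end{abstract}

\smallskip
{\bf Key words.} Maxwell's equations, Pasteur media, Yee's scheme, Hermitian matrix pair, Bifurcation, Eigenvalue distribution.

\smallskip
{\bf AMS subject classifications.} Primary: 15A18, 15A22; Secondary: 65N25, 35P20.

\section{Introduction}

A Pasteur medium couples the electric and magnetic fields through a chirality parameter $\gamma\ge0$. Suppose that it occupies a periodic set $\Omega$, that the permeability is $1$, and that the permittivity $\eps$ equals $\eps_i>0$ in $\Omega$ and $\eps_o>0$ outside. A Bloch wave of frequency $\omega$ then satisfies
\[
 \nabla\times\boldsymbol E=\ii\omega(\boldsymbol H-\ii\gamma1_\Omega\boldsymbol E),\qquad
 \nabla\times\boldsymbol H=-\ii\omega(\eps\boldsymbol E+\ii\gamma1_\Omega\boldsymbol H).
\]
Yee's scheme \cite{yee} on a grid with $n$ nodes turns this system into the eigenvalue problem
\begin{equation}\label{eq:gep}
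 C\be=\ii\omega(\bh-\ii\gamma P\be),\qquad C^\HH\bh=-\ii\omega(\cE\be+\ii\gamma P\bh).
\end{equation}
Here $C$ is the discrete single-curl operator, $P$ is the diagonal projection onto the fields supported on the $m$ nodes in the medium, and $\cE=\eps_o(I-P)+\eps_iP$.

For $\gamma<\gamma_*:=\sqrt{\eps_i}$, problem \eqref{eq:gep} is definite and was treated by Chern et al.\ \cite{chern}. Above $\gamma_*$, Huang et al.\ \cite{huang} observed numerically that conjugate eigenvalues arrive from infinity, collide near the origin, and produce a new smallest positive eigenvalue. Liang et al.\ \cite{liang} developed a theory of this phenomenon, and we know of no later improvement of it. Their main result \cite[Theorem~3.8]{liang} states that new positive and negative eigenvalues appear in pairs, initiated by conjugate pairs, and that this can happen as many as $r=\rank U_2$ times, with $U_2$ as in \eqref{eq:U2} below. The argument relies on generic behavior of the eigenvalue curves. It shows that $r\ge1$, but gives no estimate of the values of $\gamma$ at which the events occur.

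We call these values $\gamma_1\le\dots\le\gamma_r$ the \emph{thresholds}, and strengthen the theorem as follows.
\begin{enumerate}
\item[(a)] On any grid, the signed numbers of positive and of negative eigenvalues both equal $2n-3m+\nu(\gamma)$, where $\nu(\gamma)$ is the number of thresholds below $\gamma$. A curve of real eigenvalues passes through the origin at every threshold above $\gamma_*$ (Theorem~\ref{thm:real}).
\item[(b)] As the mesh size $h$ tends to zero, $r=m+O(h^{-2})$. Under a nonresonance condition, $1-\gamma_*^2/\gamma_j^2\asymp h^2+jh^3$ for all $j$ (Theorem~\ref{thm:main}(a),(b)).
\item[(c)] The asymptotics of $\nu(\gamma)$ are found, with their constants, when $\gamma-\gamma_*$ is of order $h^2$, of order one, or anywhere in between (Theorem~\ref{thm:main}(c)).
\item[(d)] The number of conjugate pairs just above $\gamma_*$ is found exactly. For $h\ll\gamma-\gamma_*\ll1$, it has dropped by at least $(1-o(1))\nu(\gamma)$ (Theorems~\ref{thm:nonreal} and~\ref{thm:main}(d)).
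\end{enumerate}

The matrix that defines the thresholds already occurs in \cite[Lemma~3.1]{liang}. The matrix $M$ of Section~\ref{ssec:nonreal}, and the central gradients in its kernel, come from \cite[Theorems~3.2 and~3.3]{liang}. Counting eigenvalues by inertia and by eigenvalue curves is a standard technique \cite{glr,km,nn}. The coarsest scale is handled by the moment method for Szeg\H{o}'s theorem \cite{gs}, and the use of differential operators for extreme eigenvalues of Toeplitz matrices is classical as well (see, e.g., \cite{parter}). The observation behind (b) and (c) is that the thresholds measure the angle between the kernels of $C$ and $C^\HH$, and that this angle vanishes on seven circles in frequency space.

{\bf Notation.}
We write $\ii=\sqrt{-1}$, and $e_\ell$ for the coordinate vectors. The kernel and range of $X$ are $\cN(X)$ and $\cR(X)$. If $X$ is Hermitian, $p_\pm(X)$ are its indices of inertia. The Euclidean and spectral norms are denoted by $\|\cdot\|$, and the Frobenius norm by $\|\cdot\|_F$. The letters $c,K$ denote positive constants that may change from line to line. They may depend on the lattice, the unrefined grid, $\Omega$, $\bk$, $\eps_i$ and $\eps_o$, but not on $h$, $j$ or $\gamma$. We write $f\asymp g$ if $cg\le f\le Kg$, and $f\sim g$ if $f/g\to1$.

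\section{Preliminaries}
\subsection{Discretization}

Let $\LL\subset\RR^3$ be a lattice, $\LL^*=\{\xi:\xi\cdot\LL\subset\ZZ\}$ its dual, and $Y=\RR^3/\LL$. Fix $\bk\notin\LL^*$. In the first Brillouin zone this is the assumption $\bk\ne0$ of \cite{liang}. Let $\bar\Delta=\diag(\bar\delta_1,\bar\delta_2,\bar\delta_3)$ be positive with $\LL\subset\bar\Delta\ZZ^3$, and put
\[
 h=1/N,\quad N\in\mathbb N,\qquad \Delta=\diag(\delta_1,\delta_2,\delta_3)=h\bar\Delta .
\]
Thus $N=1$ is an arbitrary grid of the kind constructed for the fourteen Bravais lattices in \cite{bravais}, and larger $N$ give its uniform refinements. The node $x\in\ZZ^3$ has position $y=\Delta x$. Modulo $\LL$ there are $n=n_1n_2n_3$ nodes, represented by a box $0\le x_\ell<n_\ell$.

Grid functions, and functions on $Y$, are multiplied by $\ee^{2\pi\ii\bk\cdot a}$ under translation by $a\in\LL$. Coefficients and cutoff functions are periodic. With $(S_\ell\varphi)(x)=\varphi(x+e_\ell)$ and $C_\ell=(S_\ell-I)/\delta_\ell$, the curl and the forward and backward gradients are
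\[
 C=\begin{bmatrix}0&-C_3&C_2\\C_3&0&-C_1\\-C_2&C_1&0\end{bmatrix},\qquad
 G=\begin{bmatrix}C_1\\C_2\\C_3\end{bmatrix},\qquad
 \tG=-\begin{bmatrix}C_1^\HH\\C_2^\HH\\C_3^\HH\end{bmatrix}.
\]
Let $\cD_i$ be the set of nodes in the medium, $m=|\cD_i|$, $I^{(i)}$ the diagonal indicator matrix of $\cD_i$, and $P=I_3\otimes I^{(i)}$. The set $\partial\cD_i$ consists of the nodes of $\cD_i$ with at least one of their six neighbors outside $\cD_i$.

The plane waves $n^{-1/2}\ee^{\ii\theta\cdot x}$ form an orthonormal basis when $\theta$ runs through
\[
 \Theta=2\pi\Delta(\bk+\LL^*)\subset\mathbb T^3:=(\RR/2\pi\ZZ)^3 .
\]
The points of $\Theta$ are at distance at least $ch$ from each other and from $0$. We write $\hat\be(\theta)$ for Fourier coefficients and $\Op(f)$ for the Fourier multiplier with symbol $f$. The matrix $hC$ acts on $\hat\be(\theta)$ as the cross product with
\[
 d(\theta)=\bigl((\ee^{\ii\theta_\ell}-1)/\bar\delta_\ell\bigr)_{\ell=1}^3 .
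\]
Hence, as in \cite{chern}, the spaces $\cN(C)=\cR(G)$ and $\cN(C^\HH)=\cR(\tG)$ have dimension $n$, with orthonormal basis matrices $Q_0=\Op(d/|d|)$ and $P_0=\Op(\bar d/|d|)$. Put $\Pi=P_0P_0^\HH$. For $\be\in\cN(C)$,
\begin{equation}\label{eq:w}
 \|(I-\Pi)\be\|^2=\sum_{\theta\in\Theta}w(\theta)|\hat\be(\theta)|^2,\qquad
 w:=1-\frac{|d^\T d|^2}{|d|^4}=\frac{|d\times\bar d|^2}{|d|^4}.
\end{equation}

\subsection{Equivalent eigenvalue problems}

In the unknowns $(\be,\ii\bh)$, problem \eqref{eq:gep} is the eigenvalue problem of the Hermitian pair
\[
 A=\begin{bmatrix}0&C^\HH\\C&0\end{bmatrix},\qquad
 B_\gamma=\begin{bmatrix}\cE&\gamma P\\\gamma P&I\end{bmatrix}.
\]
Passing to the unknowns $(\bh-\ii\gamma P\be,\be)$ gives a congruence with the pair used in \cite{liang}. For $\gamma>\gamma_*$, the matrix $B_\gamma$ is nonsingular and $p_-(B_\gamma)=3m$. Put $L(\omega)=A-\omega B_\gamma$ and
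\[
 Q(\omega)=(C^\HH-\omega\gamma P)(C-\omega\gamma P)-\omega^2\cE .
\]
Block elimination shows that $\det L=\pm\det Q$, and that $L(\omega)$ is congruent to $\diag(Q(\omega)/\omega,-\omega I)$ for real $\omega\ne0$.

We use the following canonical form \cite[Chapter~5]{glr}. A Hermitian pair with nonsingular second matrix is congruent to a direct sum of blocks
\[
 \mu\,(EJ_l(\alpha),E),\quad \alpha\in\RR,\ \mu=\pm1,\qquad\text{and}\qquad
 (E\diag(J_l(\beta),J_l(\bar\beta)),E),\quad\beta\notin\RR .
\]
Here $J_l$ is a Jordan block of size $l$, and $E$ has ones on the antidiagonal and zeros elsewhere. The \emph{signed number} of eigenvalues in an interval is the sum of $\mu$ over the blocks of odd size with $\alpha$ in that interval. If $\omega\in\RR$ is not an eigenvalue, a block of odd size contributes $\mu\sign(\alpha-\omega)$ to the signature of $L(\omega)$, and the other blocks contribute zero. So, if $\omega_1<\omega_2$ are not eigenvalues, the signed number in $(\omega_1,\omega_2)$ is
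\begin{equation}\label{eq:signed}
 p_+(L(\omega_1))-p_+(L(\omega_2)).
\end{equation}

\subsection{The medium and its plane sections}

In Sections~\ref{ssec:thr}--\ref{ssec:real} the set $\cD_i$ is arbitrary. In statements about $h\to0$, we fix a nonempty open set $\Omega\subset Y$ with Lipschitz boundary and take $\cD_i=\{x:\Delta x\in\Omega\}$. Then
\[
 m\sim\frac{|\Omega|}{\bar\delta_1\bar\delta_2\bar\delta_3}\,h^{-3},\qquad |\partial\cD_i|=O(h^{-2}).
\]
For each of the seven vectors $v\in V:=\{0,1\}^3\setminus\{0\}$, put $\bn_v=\bar\Delta^{-1}v$. Then $\bn_v\cdot\LL=q_v\ZZ$ for a positive integer $q_v$. The planes $\bn_v\cdot y=s$, $0\le s<q_v$, project to two-dimensional tori $\Sigma_{v,s}$ that foliate $Y$. The nodes with $v\cdot x\equiv p\pmod{q_vN}$ lie on $\Sigma_{v,ph}$, and we call them a \emph{layer}.

Let $D_v$ be $|\bn_v|^{-1}$ times the gradient along these tori. For an open set $U\subset Y$, let $\lambda_1(v,s)\le\lambda_2(v,s)\le\cdots$ be the eigenvalues of the form $\int|D_vf|^2$ on $H_0^1(U\cap\Sigma_{v,s})$. They are the eigenvalues of the Dirichlet Laplacian on the section, with the Bloch condition, divided by $|\bn_v|^2$. Define
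\begin{equation}\label{eq:laws}
\begin{gathered}
 \Psi_U(\lambda)=\sum_{v\in V}\int_0^{q_v}\#\{l:\lambda_l(v,s)<\lambda\}\,ds,\\
 c_0=\frac{\bar\delta_1\bar\delta_2\bar\delta_3}{4\pi}\sum_{v\in V}|\bn_v|^3,\qquad
 F(t)=\frac{|\{\theta\in\mathbb T^3:w(\theta)<t\}|}{(2\pi)^3}.
\end{gathered}
\end{equation}
For equal mesh lengths, $c_0=(3+6\sqrt2+3\sqrt3)/(4\pi)$.

Call $v$ \emph{resonant} if $\bk\in\LL^*+\RR\bn_v$. Some of the results use the condition
\begin{equation}\label{eq:NR}
 \text{if $v\in V$ is resonant, then no torus $\Sigma_{v,s}$ is contained in $\overline\Omega$.}\tag{NR}
\end{equation}
For any given medium, it holds for all $\bk$ outside a locally finite union of lines.

\section{Eigenstructure beyond the critical chirality}
\subsection{Thresholds and regularity}\label{ssec:thr}

Following \cite{liang}, put
\begin{equation}\label{eq:U2}
 U_2=P_0^\HH PQ_0,\qquad r=\rank U_2 .
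\end{equation}
We define the thresholds $\gamma_1\le\dots\le\gamma_r$ as the reciprocals of the nonzero singular values of $U_2(Q_0^\HH\cE Q_0)^{-1/2}$. Theorem~\ref{thm:real} will justify the name. Write
\[
 \nu(\gamma)=\#\{j:\gamma_j<\gamma\},\qquad t=1-\gamma_*^2/\gamma^2,\qquad t_j=1-\gamma_*^2/\gamma_j^2 .
\]
Then $t_1,\dots,t_r$ are the eigenvalues smaller than $1$, relative to $\be^\HH\cE\be$, of the form
\[
 a(\be):=\be^\HH\cE\be-\eps_i\|\Pi P\be\|^2=\eps_o\|(I-P)\be\|^2+\eps_i\|(I-\Pi)P\be\|^2,\qquad\be\in\cN(C).
\]
In particular $\gamma_1\ge\gamma_*$, and $\nu(\gamma)$ is the largest dimension of a subspace of $\cN(C)$ on which $a(\be)-t\,\be^\HH\cE\be$ is negative definite. Since $\be-\Pi P\be=(I-P)\be+(I-\Pi)P\be$, we also have
\begin{equation}\label{eq:coercive}
 \|(I-P)\be\|^2\le Ka(\be),\qquad \|(I-\Pi)\be\|^2\le\|\be-\Pi P\be\|^2\le Ka(\be).
\end{equation}

\begin{lemma}\label{lm:zero}
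\begin{enumerate}
\item[\rm(a)] The pair $(A,B_{\gamma_*})$ is regular if and only if $\gamma_1>\gamma_*$.
\item[\rm(b)] If $\gamma>\gamma_*$ is not a threshold, then $0$ is a semisimple eigenvalue of multiplicity $2n$, and exactly $\nu(\gamma)$ of its blocks have $\mu=-1$.
\end{enumerate}
\end{lemma}
\begin{proof}
Since $B_{\gamma_*}$ is positive semidefinite, a null vector of $A-\ii B_{\gamma_*}$ is a common null vector of $A$ and $B_{\gamma_*}$. So the pair is singular exactly when a common null vector exists. Now $\cN(B_{\gamma_*})=\{(\be,-\gamma_*\be):P\be=\be\}$. Thus the condition is that $P\be=\be$ and $C\be=C^\HH\be=0$ for some $\be\ne0$. Equivalently, $a(\be)=0$ for some nonzero $\be\in\cN(C)$. This proves (a).

The compression of $B_\gamma$ to $\cN(A)$ is
\[
 \begin{bmatrix}Q_0^\HH\cE Q_0&\gamma U_2^\HH\\\gamma U_2&I\end{bmatrix},
 \quad\text{which is congruent to}\quad\diag(Q_0^\HH\cE Q_0-\gamma^2U_2^\HH U_2,\ I).
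\]
It is nonsingular and has $\nu(\gamma)$ negative eigenvalues. A Jordan chain of length two would give a nonzero $z\in\cN(A)$ with $B_\gamma z\perp\cN(A)$, which is impossible. This proves (b).
\end{proof}

\subsection{Behavior of nonreal eigenvalues}\label{ssec:nonreal}

Let $\kappa(\gamma)$ be the number of conjugate pairs of nonreal eigenvalues, with algebraic multiplicity. Let $M$ be the compression of $C+C^\HH$ to $\cR(P)$, and put $\kappa_*=\dim\cN(M)$.

\begin{theorem}\label{thm:nonreal}
Let $\gamma>\gamma_*$, $b=(\gamma^2-\eps_i)^{1/2}$ and $\vartheta=2b\|C\|(1/\gamma+\gamma/\eps_o)$.
\begin{enumerate}
\item[\rm(a)] If $b^2\le\eps_o/2$ and $\gamma$ is not a threshold, then $\kappa(\gamma)+\nu(\gamma)$ is at most the number of eigenvalues of $M$ in $(-\vartheta,\vartheta)$.
\item[\rm(b)] If $\gamma_1>\gamma_*$, then $\kappa(\gamma)=\kappa_*$ whenever $\gamma$ is sufficiently close to $\gamma_*$.
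\end{enumerate}
\end{theorem}
\begin{proof}
(a) Put $\omega_0=\|C\|/b$ and consider
\[
 p_+(L(\omega_0))+p_-(L(-\omega_0))-p_-(B_\gamma).
\]
This quantity is additive over the canonical blocks. Each block contributes a nonnegative amount, because $L(\omega_0)-L(-\omega_0)=-2\omega_0B_\gamma$ and $p_+$ is subadditive. A nonreal block of size $2l$ contributes $l$, and a scalar block $(0,-1)$ contributes $1$. By Lemma~\ref{lm:zero}(b),
\begin{equation}\label{eq:budget}
 \kappa(\gamma)+\nu(\gamma)\le p_+(Q(\omega_0))+p_+(Q(-\omega_0))-3m .
\end{equation}
Write $\be=\be_i+\be_o$ with $\be_i=P\be$. Then
\begin{align*}
 \be^\HH Q(\pm\omega_0)\be&\le\|C\|^2\|\be\|^2\mp\omega_0\gamma\,\be_i^\HH M\be_i+2\omega_0\gamma\|C\|\|\be_i\|\|\be_o\|\\
 &\qquad+\|C\|^2\|\be_i\|^2-\omega_0^2\eps_o\|\be_o\|^2 .
\end{align*}
The mixed term is at most $\frac12\omega_0^2\eps_o\|\be_o\|^2+2\gamma^2\eps_o^{-1}\|C\|^2\|\be_i\|^2$, and $\|C\|^2\le\frac12\omega_0^2\eps_o$. Hence
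\[
 \be^\HH Q(\pm\omega_0)\be\le\omega_0\gamma\,\be_i^\HH(\vartheta I\mp M)\be_i .
\]
The right side of \eqref{eq:budget} is therefore at most $p_+(\vartheta I-M)+p_+(\vartheta I+M)-3m$, which is the stated number.

(b) Part (a) gives $\kappa(\gamma)\le\kappa_*$ for small $b$. For the converse, consider
\[
 (bz)^2Q\bigl(1/(bz)\bigr)=b^2z^2C^\HH C-bz\gamma(PC+C^\HH P)+b^2P-\eps_o(I-P).
\]
Decompose $\mathbb C^{3n}=\cN(M)\oplus\cR(M)\oplus\cN(P)$ and multiply on both sides by $\diag(b^{-1}I,b^{-1/2}I,I)$. As $b\to0$, the result converges coefficientwise to
\[
 \begin{bmatrix}I+z^2W_0&0&-z\gamma_*W_1^\HH\\0&-z\gamma_*M&0\\-z\gamma_*W_1&0&-\eps_oI\end{bmatrix},
\]
where $W_0$ is the compression of $C^\HH C$ to $\cN(M)$ and $W_1=(I-P)C^\HH|_{\cN(M)}$. The determinant is a nonzero multiple of $z^{3m-\kappa_*}\det(I+z^2W)$, with $W=W_0+(\eps_i/\eps_o)W_1^\HH W_1$.

If $\be\in\cN(M)$ and $\be^\HH W\be=0$, then $C\be=0$, $(I-P)C^\HH\be=0$ and $PC^\HH\be=M\be=0$. So $a(\be)=0$, and $\be=0$ because $\gamma_1>\gamma_*$. Thus $W$ is positive definite, and the limiting determinant has $2\kappa_*$ nonreal zeros. By Hurwitz's theorem they persist for small $b$.
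\end{proof}

\subsection{Behavior of real eigenvalues}\label{ssec:real}

\begin{theorem}\label{thm:real}
\begin{enumerate}
\item[\rm(a)] Suppose that $\gamma>\gamma_*$ is not a threshold. Then the signed numbers of positive and of negative eigenvalues both equal $2n-3m+\nu(\gamma)$. For parameters near $\gamma$, the nonzero eigenvalues stay away from $0$.
\item[\rm(b)] Suppose that $\gamma_j>\gamma_*$. There is a continuous function $\Gamma_j>\gamma_*$ on an open interval containing $0$ such that $\Gamma_j(0)=\gamma_j$ and $\omega_j(\tau)=\tau/\Gamma_j(\tau)$ is an eigenvalue for $\gamma=\Gamma_j(\tau)$.
\item[\rm(c)] Suppose in addition that $2n+j>3m$, as is always the case when $m\le2n/3$. Then $\Gamma_j\to\infty$ at both ends of the interval. So this curve carries a positive and a negative eigenvalue for every $\gamma>\gamma_j$.

Let $\hat\tau$ be a minimum point of $\Gamma_j$. Assume that $\omega_j(\hat\tau)$ has geometric multiplicity one if $\hat\tau\ne0$, and that $\gamma_j$ is a simple threshold if $\hat\tau=0$. Then a nonreal conjugate pair converges to $\omega_j(\hat\tau)$ as $\gamma\nearrow\Gamma_j(\hat\tau)$.
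\end{enumerate}
\end{theorem}
\begin{proof}
(a) We have $p_\pm(A)=2n$. By Lemma~\ref{lm:zero}(b), the values of $p_+(L(\omega))$ at $\omega=-\infty,0^-,0^+,+\infty$ are
\[
 6n-3m,\qquad 4n-\nu(\gamma),\qquad 2n+\nu(\gamma),\qquad 3m .
\]
Now apply \eqref{eq:signed}. The last assertion follows from the continuity of the eigenvalues, since $0$ has algebraic multiplicity $2n$ for all nearby parameters.

(b) Consider the matrix
\[
 H(\tau)=\begin{bmatrix}0&\cE^{-1/2}(C^\HH-\tau P)\\(C-\tau P)\cE^{-1/2}&0\end{bmatrix}.
\]
Then $L(\omega)$ is singular if and only if $\omega$ is an eigenvalue of $H(\gamma\omega)$. For real $\tau$, the eigenvalues of $H(\tau)$ are $\pm s_l(\tau)$, where $s_1\ge\dots\ge s_{3n}$ are the singular values of $(C-\tau P)\cE^{-1/2}$.

By Rellich's theorem \cite[Chapter~II]{kato}, these eigenvalues can be arranged in analytic branches. The slopes at $0$ of the $2n$ branches that vanish there are the eigenvalues of the compression of $H'(0)$ to $\cN(H(0))$. In the orthonormal basis $\diag(\cE^{1/2}Q_0(Q_0^\HH\cE Q_0)^{-1/2},P_0)$, this compression has zero diagonal blocks and lower block $-U_2(Q_0^\HH\cE Q_0)^{-1/2}$. Hence
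\[
 g_j(\tau):=s_{2n+j}(\tau)/|\tau|
\]
extends continuously to $\RR$, with $g_j(0)=1/\gamma_j$. Define $\Gamma_j=1/g_j$ on the component of $\{g_j>0\}$ that contains $0$. Then $\omega_j(\tau)=\tau g_j(\tau)$ is an eigenvalue of $H(\tau)$, as required.

It remains to show that $g_j(\tau)<1/\gamma_*$ for $\tau\ne0$. For $\be\in\cN(C)$,
\begin{equation}\label{eq:ray}
 \|(C-\tau P)\be\|^2=\tau^2\|P\be\|^2\le(\tau^2/\eps_i)\,\be^\HH\cE\be .
\end{equation}
Suppose that $g_j(\tau)\ge1/\gamma_*$. Consider the $\be\in\cN(C)$ that are $\cE$-orthogonal to the lowest $n-j$ eigenvectors of the pair $((C-\tau P)^\HH(C-\tau P),\cE)$. They form a space of dimension at least $j$ and give equality in \eqref{eq:ray}. So they satisfy $P\be=\be$ and the eigenvalue equation $(C^\HH-\tau P)(-\tau\be)=\tau^2\be$. Hence $C^\HH\be=0$ and $a(\be)=0$. This forces $\gamma_j=\gamma_*$, a contradiction.

(c) At a finite end of the interval, $g_j\to0$ by definition. Since $\rank P=3m<2n+j$, we have $s_{2n+j}(\tau)\le\|C\cE^{-1/2}\|$, so $g_j\to0$ at an infinite end too.

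Under the simplicity assumption, $\tau g_j(\tau)$ is a single analytic branch near $\hat\tau$, and $g_j$ is analytic there. It is not constant, since the pair is regular for $\gamma>\gamma_*$. For $\gamma$ slightly below $\Gamma_j(\hat\tau)$, the equation $g_j(\tau)=1/\gamma$ thus has complex solutions tending to $\hat\tau$. None is real, because $\hat\tau$ is a maximum point of $g_j$. By analytic continuation, $\tau/\gamma=\tau g_j(\tau)$ is an eigenvalue of $H(\tau)$, and hence of $(A,B_\gamma)$.
\end{proof}

\begin{remark}
The increase in the number of eigenvalues stated in \cite[Theorem~3.8]{liang} has to be read with signs. For example, take $P=I$. For almost every $\bk$, we have $d^\T d\notin\RR$ and $w>0$ on $\Theta$. By (a), there are then at least $n$ positive eigenvalues just above $\gamma_*$. As $\gamma\to\infty$, the numbers $\gamma\omega$ tend to the eigenvalues of $\diag(C,C^\HH)$. Among these are the $4n$ nonreal numbers given by $\pm h^{-1}(-d^\T d)^{1/2}$ and their conjugates. So no positive eigenvalue remains.

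Part (a) also shows that if a single eigenvalue crosses the origin from left to right at a simple threshold, then it has $\mu=-1$ before the crossing and $\mu=1$ after it.
\end{remark}

\subsection{Number and location of the thresholds}

We first describe the zeros of $w$. Let $Z_v=\{\alpha v:\alpha\in\RR\}\subset\mathbb T^3$ and $Z=\bigcup_{v\in V}Z_v$. Distinct circles $Z_v$ meet only at $0$.

\begin{lemma}\label{lm:w}
The function $w$ vanishes on $Z\setminus\{0\}$, and $w(\theta)\ge c\dist(\theta,Z)^2$. The function $F$ is continuous and increases strictly from $0$ to $1$ on $[0,1]$.
\end{lemma}
\begin{proof}
Put $z_\ell=\ee^{\ii\theta_\ell}$. Since $\bar d_\ell=-\bar z_\ell d_\ell$,
\[
 |d_l\bar d_\ell-d_\ell\bar d_l|=|z_l-1|\,|z_\ell-1|\,|z_\ell-z_l|/(\bar\delta_l\bar\delta_\ell),
\]
which vanishes on $Z$. Choose $l$ with $|z_l-1|$ maximal, so that $|d|\asymp|z_l-1|$. For each $\ell$, one of $|z_\ell-1|$ and $|z_\ell-z_l|$ is at least $|z_l-1|/2$. By \eqref{eq:w}, the other is at most $K\sqrt w$. Thus $\theta$ is within $K\sqrt w$ of $\theta_lv$ for some $v\in V$.

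The function $w$ is real analytic on the connected set $\mathbb T^3\setminus\{0\}$ and has values in $[0,1]$. It takes the value $0$ on $Z$. It takes the value $1$ at $(\alpha,\alpha+\pi,0)$ with $\tan(\alpha/2)=\bar\delta_1/\bar\delta_2$. So its level sets have measure zero and its range is $[0,1]$. The assertion on $F$ follows.
\end{proof}

Together with \eqref{eq:w} and \eqref{eq:coercive}, the lemma gives
\begin{equation}\label{eq:tube}
 \sum_{\theta\in\Theta}\dist(\theta,Z)^2|\hat\be(\theta)|^2\le Ka(\be),\qquad\be\in\cN(C).
\end{equation}
We also need, for distinct $u,v\in V$, a vector
\begin{equation}\label{eq:shift}
 x_{uv}\in\ZZ^3\quad\text{with}\quad u\cdot x_{uv}=0,\quad v\cdot x_{uv}=1 .
\end{equation}
If $v_\ell>u_\ell$ for some $\ell$, take $e_\ell$. Otherwise take $e_\ell-e_l$, where $v_\ell=1$ and $u_l>v_l$.

\begin{lemma}\label{lm:gap}
If \eqref{eq:NR} holds, then $t_1\ge ch^2$ for all small $h$. If instead $\Sigma_{v,s}\subset\Omega$ for some resonant $v$ and some $s$, then $t_1=0$ for all small $h$.
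\end{lemma}
\begin{proof}
The set $\Theta$ meets $Z_v$ if and only if $v$ is resonant. Since $\bn_v\in\LL^*$, the projection of $\bk+\LL^*$ onto $\bn_v^\perp$ is a translate of a lattice. Hence each $\theta\in\Theta\setminus Z$ has $\dist(\theta,Z)\ge ch$.

Split $\be\in\cN(C)$ orthogonally as $\be_Z+\be'$, where $\be_Z=\sum_v\be_v$ and $\be_v$ collects the frequencies on $Z_v$. By \eqref{eq:tube} and \eqref{eq:coercive},
\[
 \|\be'\|^2+\|(I-P)\be_Z\|^2\le Kh^{-2}a(\be).
\]
It is therefore enough to prove $\|\be_v\|\le K\|(I-P)\be_Z\|$ for each resonant $v$.

By \eqref{eq:NR} and compactness, there is $\rho>0$ such that each $\Sigma_{v,s}$ contains a point at distance more than $2\rho$ from $\Omega$. Let $\mathcal O$ be the set of nodes at distance more than $\rho$ from $\Omega$. For small $h$, it contains at least a fixed fraction of each layer. So $\|f\|\le K\|1_{\mathcal O}f\|$ whenever $f$ depends only on $v\cdot x$. Put
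\[
 T=\prod_{u\ne v}\Bigl(I-\frac1l\sum_{p=0}^{l-1}S^{px_{uv}}\Bigr),
\]
where $S^x$ is translation by $x$. Here $l\asymp1/h$ is chosen so that $T$ involves only translations of physical length less than $\rho$. Then $T\be_u=0$ for $u\ne v$, so $T\be_v=T\be_Z$. On $\mathcal O$ this function equals $T(I-P)\be_Z$. Since it depends only on $v\cdot x$, and $\|T\|\le2^6$,
\[
 \|T\be_v\|\le K\|(I-P)\be_Z\| .
\]
A frequency $\alpha v\in\Theta$ can be written with $ch\le|\alpha|\le\pi$. At this frequency, each average in $T$ has a symbol of modulus $|\sin(l\alpha/2)|/(l|\sin(\alpha/2)|)\le1-c$. Thus $\|T\be_v\|\ge c\|\be_v\|$, and the first assertion follows.

For the second, choose $\alpha v\in\Theta$. Let $\varphi$ be $\ee^{\ii\alpha v\cdot x}$ times the indicator of a layer nearest to $\Sigma_{v,s}$. Then $G\varphi\ne0$ is supported in $\cD_i$ for small $h$. It depends only on $v\cdot x$, so its frequencies lie on $Z_v$. Hence $a(G\varphi)=0$.
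\end{proof}

Thus \eqref{eq:NR} is sharp up to the distinction between $\Omega$ and $\overline\Omega$. By Lemma~\ref{lm:zero}(a), the same alternative decides regularity at $\gamma_*$ on fine grids. For example, a slab parallel to a coordinate plane gives a singular pair at normal incidence. This case is excluded by the hypothesis of the regularity theorem \cite[Theorem~A.1]{liang}.

We can now state the main theorem. Recall that $t=1-\gamma_*^2/\gamma^2$, and that $\Psi_\Omega$, $c_0$ and $F$ are defined in \eqref{eq:laws}.

\begin{theorem}\label{thm:main}
Let $\Omega\subset Y$ be a nonempty open set with Lipschitz boundary, let $\bk\notin\LL^*$, and let $h\to0$. The parameter $\gamma>\gamma_*$ may depend on $h$.
\begin{enumerate}
\item[\rm(a)] The number of thresholds is $r=m+O(h^{-2})$.
\item[\rm(b)] Under \eqref{eq:NR}, for all small $h$,
\[
 c\,(h^2+jh^3)\le1-\frac{\gamma_*^2}{\gamma_j^2}\le K\,(h^2+jh^3),\qquad1\le j\le r .
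\]
The upper bound does not require \eqref{eq:NR}.
\item[\rm(c)] The thresholds obey the following laws, whether or not \eqref{eq:NR} holds.
\begin{enumerate}
\item[\rm(i)] If $t=\lambda h^2$ with $\lambda>0$ fixed, then
\[
 \Psi_\Omega(\lambda)\le\liminf h\nu(\gamma)\le\limsup h\nu(\gamma)\le\Psi_\Omega(\lambda+0).
\]
\item[\rm(ii)] If $t\to0$ and $t/h^2\to\infty$, then $\nu(\gamma)\sim c_0\,t\,m$.
\item[\rm(iii)] If $t\to t_0\in(0,1]$, then $\nu(\gamma)\sim F(t_0)\,m$.
\end{enumerate}
\item[\rm(d)] Under \eqref{eq:NR}, $\kappa(\gamma_*+0)=m+O(h^{-2})$. If moreover $t\to0$, $t/h\to\infty$, and $\gamma$ is not a threshold, then
\[
 \kappa(\gamma_*+0)-\kappa(\gamma)\ge(1-o(1))\,\nu(\gamma).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
(a) The number $r$ is the rank of $-\tG^\HH PG=\sum_\ell C_\ell I^{(i)}C_\ell$. The vector $PG\varphi$ depends only on the values of $\varphi$ on $\cD_i$ and at the forward neighbors of $\partial\cD_i$. So $r\le m+3|\partial\cD_i|$.

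Row $x$ of $\sum_\ell C_\ell I^{(i)}C_\ell$ has entries only in the columns $x$, $x+e_\ell$ and $x+2e_\ell$. Consider the principal submatrix indexed by the $x\in\cD_i$ with $0\le x_\ell\le n_\ell-3$ for all $\ell$. It is triangular in the lexicographic order, with diagonal entries $\sum_\ell\delta_\ell^{-2}$. Its size is $m-O(h^{-2})$, which proves (a).

(b) There is a $j$-dimensional subspace of $\cN(C)$ on which $a(\be)\le t_j\be^\HH\cE\be$. By \eqref{eq:tube}, each nonzero element of it has a frequency within $K\sqrt{t_j}$ of $Z$. Therefore
\[
 j\le\#\{\theta\in\Theta:\dist(\theta,Z)\le K\sqrt{t_j}\}\le Kh^{-3}(h^2+t_j).
\]
Since $t_j\ge t_1\ge ch^2$ by Lemma~\ref{lm:gap}, the lower bound follows.

For the upper bound, choose a cube of $l^3$ nodes in $\cD_i\setminus\partial\cD_i$ with $l\asymp1/h$, and label it $\{1,\dots,l\}^3$. If $j>l^3/2$, the bound follows from $t_j<1$. Otherwise put $p=\lceil(2j/l)^{1/2}\rceil\le l$. Let $\varphi$ vanish outside the cube and, on the cube, lie in the span of
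\[
 \prod_{\ell=1}^3\sin\frac{\pi p_\ell x_\ell}{l+1},\qquad l/2<p_1\le l,\quad 1\le p_2,p_3\le p .
\]
This space has dimension at least $j$. On it, $\|(S_1-I)\varphi\|^2\ge2\|\varphi\|^2$, and $\|(S_\ell-I)\varphi\|\le(\pi p/l)\|\varphi\|$ for $\ell=2,3$. The field $\be=G\varphi$ satisfies $P\be=\be$ and has the same first component as $\tG S_1\varphi\in\cR(\Pi)$. Hence
\[
 a(\be)\le\eps_i\|G\varphi-\tG S_1\varphi\|^2\le4\eps_i\bigl(\|C_2\varphi\|^2+\|C_3\varphi\|^2\bigr)\le K(p/l)^2\|\be\|^2 .
\]
The min-max principle gives $t_j\le K(p/l)^2\le K(h^2+jh^3)$.

(c) Parts (i) and (ii) are proved in the Appendix. For (iii), write $X\approx X'$ if $\|X-X'\|_F^2=o(n)$. This relation is preserved under products of uniformly bounded matrices, and it implies that the traces differ by $o(n)$.

If $f$ is a trigonometric polynomial, the commutator of $I^{(i)}$ and $\Op(f)$ has bounded norm and rank $O(h^{-2})$. If $f$ is bounded and continuous away from $0$, then $n^{-1}\|\Op(f)\|_F^2$ tends to the mean of $|f|^2$. Approximation in $L^2(\mathbb T^3)$ thus gives $I^{(i)}\Op(f)\approx\Op(f)I^{(i)}$ for all such $f$. It follows that
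\[
 U_2\approx I^{(i)}\Op(d^\T d/|d|^2),\qquad Q_0^\HH\cE Q_0\approx\eps_o(I-I^{(i)})+\eps_iI^{(i)} .
\]
The last two matrices have uniformly bounded inverses. So, for each integer $p\ge1$,
\[
 \bigl[\eps_i(Q_0^\HH\cE Q_0)^{-1}U_2^\HH U_2\bigr]^p\approx I^{(i)}\Op((1-w)^p).
\]
Each diagonal entry of $\Op(f)$ is the mean of $f$ over $\Theta$. Taking traces yields
\[
 \frac1m\sum_{j=1}^r(1-t_j)^p\to\frac1{(2\pi)^3}\int_{\mathbb T^3}(1-w)^p\,d\theta .
\]
By (a), this also holds for $p=0$. The Weierstrass theorem and the continuity of $F$ now give (iii).

(d) By Lemma~\ref{lm:gap} and Theorem~\ref{thm:nonreal}(b), $\kappa(\gamma_*+0)=\kappa_*$ for small $h$. The central gradient $G_c=G+\tG$ has symbol $\ii g(\theta)$, where $g=(2\sin\theta_\ell/\delta_\ell)_\ell$. The matrix $C+C^\HH$ acts as the cross product with $\ii g$. So $G_c$ maps functions supported in $\cD_i\setminus\partial\cD_i$ into $\cN(M)$, and its kernel has dimension at most $8$. Hence
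\begin{equation}\label{eq:klow}
 \kappa_*\ge m-|\partial\cD_i|-8 .
\end{equation}

Let $X$ be the span of the eigenvectors of $M$ with eigenvalues in $(-\vartheta,\vartheta)$. Impose on $\be\in X$ the $m+3|\partial\cD_i|$ conditions that $G_c^\HH\be=0$ on $\cD_i$ and $\be=0$ on $\partial\cD_i$. Then $G_c^\HH\be=0$ everywhere and $(C+C^\HH)\be=M\be$. Unless $\be=0$,
\[
 \sum_\theta|g(\theta)|^2|\hat\be(\theta)|^2=\|M\be\|^2<\vartheta^2\|\be\|^2 .
\]
So $\be$ is determined by its Fourier coefficients at the $\theta$ with $|g(\theta)|<\vartheta$. For small $t$ we have $\vartheta\le K\sqrt t/h$, and there are at most $K(1+\sqrt t/h)^3$ such $\theta$. Therefore
\begin{equation}\label{eq:kup}
 \kappa_*\le\dim X\le m+Kh^{-2}+Kt^{3/2}h^{-3}.
\end{equation}
With $t=h^2$, estimates \eqref{eq:klow} and \eqref{eq:kup} give $\kappa_*=m+O(h^{-2})$. Combined with Theorem~\ref{thm:nonreal}(a), they also give
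\[
 \kappa_*-\kappa(\gamma)\ge\nu(\gamma)-Kh^{-2}-Kt^{3/2}h^{-3}.
\]
By (c)(ii), $\nu(\gamma)\asymp th^{-3}$, so the last two terms are $o(\nu(\gamma))$.
\end{proof}

\section{Comparison with the numerical results}

For a face-centered cubic crystal with $\eps_i=13$ and $n_1=n_2=n_3=96$, the first new state is reported in \cite[Section~4]{liang} at $\gamma\approx3.6130162$, while $\gamma_*\approx3.6056$. This corresponds to $t\approx4.13\times10^{-3}\approx38/96^2$. A single grid cannot test a rate, and we report no new computations. Theorem~\ref{thm:main} does, however, say how such values behave under refinement. Under \eqref{eq:NR},
\[
 \gamma_j-\gamma_*\asymp h^2\quad\text{for }j\le1/h,\qquad
 \gamma_j-\gamma_*\sim\frac{\gamma_*\,j}{2c_0m}\quad\text{for }h^{-1}\ll j\ll h^{-3}.
\]
Moreover, since $F$ is strictly increasing, each fixed open interval in $(\gamma_*,\infty)$ contains a number of thresholds of order $h^{-3}$. By Theorem~\ref{thm:real}(b), on every sufficiently fine grid the positive eigenvalues have infimum zero as $\gamma$ ranges over that interval.

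The gap $\gamma_1-\gamma_*$ has no counterpart in the continuous problem. There the curl is self-adjoint, so the analogue of $a$ vanishes on $\nabla\varphi$ for all $\varphi\in C_c^\infty(\Omega)$. The gap arises because \eqref{eq:gep} couples the forward gradients in $\cN(C)$ to the backward gradients in $\cN(C^\HH)$.

\section{Conclusions}

Asymptotically, the discrete problem has one threshold for each node in the medium. Under \eqref{eq:NR}, the thresholds begin at a distance of exact order $h^2$ from $\gamma_*$. They fill the half-line $(\gamma_*,\infty)$ according to three explicit laws. The values of the chirality at which new ground states appear are therefore tied to the mesh.

Two questions remain open. For fixed $j$ we have found the order of $\gamma_j-\gamma_*$, but not a limit of $h^{-2}(\gamma_j-\gamma_*)$. Also, the birth of an individual real pair from a conjugate pair is proved only under the assumptions of Theorem~\ref{thm:real}(c). Without them, we have proved it in the counting form of Theorem~\ref{thm:main}(d).

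\appendix
\section{Proof of Theorem~\ref{thm:main}(c)(i) and (ii)}

Throughout, $R_v=\diag(2v_1-1,2v_2-1,2v_3-1)$. This matrix is orthogonal and fixes $\bn_v$.

\subsection{Lower bounds}

\begin{lemma}\label{lm:trial}
Let $U\subset Y$ be open and $\lambda,\sigma>0$. For all small $h$, there is a space of grid functions $\varphi$ of dimension at least $(\Psi_U(\lambda)-\sigma)/h$, and a linear map $\varphi\mapsto\psi$, such that
\begin{equation}\label{eq:trial}
 \|G\varphi-\tG\psi\|^2<\lambda h^2\|G\varphi\|^2\qquad\text{for }\varphi\ne0 .
\end{equation}
The functions $\varphi,\psi$ are supported in a compact subset of $U$ that does not depend on $h$.
\end{lemma}
\begin{proof}
Let $j_v(s)=\#\{l:\lambda_l(v,s)<\lambda\}$. This is bounded by the corresponding number for the whole torus. For each $s$, choose a $j_v(s)$-dimensional subspace of $C_c^\infty(U\cap\Sigma_{v,s})$ on which the Rayleigh quotient of $\int|D_vg|^2$ is less than $\lambda$. Extend its elements so that they are constant in the normal direction. On a thin slab, their supports remain in a compact subset of $U$. In particular, $j_v$ is lower semicontinuous.

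Apply Vitali's covering theorem at the Lebesgue points of $j_v$. For each $v$, this gives finitely many disjoint closed intervals $J\subset(0,q_v)$ and spaces $W_{v,J}$ of the above kind, defined for $s$ in a neighborhood of $J$, such that
\[
 \sum_{v,J}|J|\dim W_{v,J}\ge\Psi_U(\lambda)-\sigma/2 .
\]
All their Rayleigh quotients are at most some $\lambda'<\lambda$. Choose a basis $g_l$ of each space, and cut it off smoothly outside the neighborhood of $J$.

To each $g_l$ attach a $q_vN$-periodic sequence $z_l(p)$. Within a period, we require it to vanish unless $ph\in J$, and to vanish at the multiples of $\lfloor h^{-1/2}\rfloor$. With $z'(p)=z(p+1)-z(p)$, this gives $\|z_l\|\le h^{-1/2}\|z_l'\|$. For small $h$, the number of free parameters is at least $(\Psi_U(\lambda)-\sigma)/h$. Put
\begin{gather*}
 \varphi_v=\sum_{J,l}g_l(\Delta x)z_l(v\cdot x),\qquad
 \psi_v=\sum_{J,l}g_l(\Delta x)z_l(v\cdot x+1),\\
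 f_v=\psi_v-\varphi_v,\qquad\varphi=\sum_v\varphi_v,\qquad\psi=\sum_v\psi_v .
\end{gather*}
Means of smooth functions over a layer converge uniformly to their means over the torus. So $\|f_v\|^2$ is comparable to the sum of the squared norms of the grid functions $z_l'(v\cdot x)$. For a nonzero choice of parameters, we may thus normalize $\sum_v|\bn_v|^2\|f_v\|^2=1$.

Consider a single term $gz$, and write $g_\pm=g(\Delta x\pm\delta_\ell e_\ell)$ and $p=v\cdot x$. Its contribution to $\delta_\ell(G\varphi_v-\tG\psi_v)_\ell$ is
\[
 \begin{cases}(g_+-g)z(p+1)+(g_--g)z(p),&v_\ell=1,\\ (g_+-g)z(p)+(g_--g)z(p+1),&v_\ell=0.\end{cases}
\]
Taylor's formula gives, with errors in norm,
\begin{equation}\label{eq:taylor}
 hG\varphi_v=\bn_vf_v+O(h^{1/2}),\qquad
 G\varphi_v-\tG\psi_v=\sum_{J,l}R_v\nabla g_l\,z_l'+O(h^{1/2}).
\end{equation}
The leading terms for distinct $u,v$ are almost orthogonal. Indeed, for a smooth periodic $g$, the shift \eqref{eq:shift} gives
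\[
 \sum_xg(\Delta x)z'(v\cdot x)\overline{\tilde z'(u\cdot x)}
 =\sum_x\bigl[g(\Delta(x-x_{uv}))-g(\Delta x)\bigr]z(v\cdot x)\overline{\tilde z'(u\cdot x)}=O(h^{1/2}).
\]
On the relevant layers, $\nabla g_l=|\bn_v|D_vg_l$. Hence \eqref{eq:taylor} implies
\[
 h^2\|G\varphi\|^2=1+o(1),\qquad\|G\varphi-\tG\psi\|^2\le\lambda'+o(1),
\]
uniformly in the parameters. So $\varphi$ determines the parameters, and \eqref{eq:trial} holds.
\end{proof}

If $G\varphi$ is supported in $\cD_i$, then $a(G\varphi)\le\eps_i\|G\varphi-\tG\psi\|^2$ and $(G\varphi)^\HH\cE G\varphi=\eps_i\|G\varphi\|^2$. The lemma with $U=\Omega$ thus gives the lower bound in (i).

For (ii), fix $\lambda$ and put $N'=\lceil(\lambda/t)^{1/2}\rceil$. Then $N'\to\infty$ and $N'h\to0$. Apply the lemma to the box $U=\bar\Delta(0,1)^3$, with $\sigma=1$ and mesh parameter $1/N'$. We obtain a space of dimension at least $(\Psi_U(\lambda)-1)N'$ on which $\|G\varphi-\tG\psi\|^2<t\|G\varphi\|^2$, with all functions and gradients supported in a cube of $N'^3$ nodes. This inequality is invariant under translations and under a common scaling of the mesh lengths.

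The set $\cD_i$ contains $(1-o(1))m/N'^3$ disjoint cubes of this size. Taking the direct sum over them gives
\[
 \liminf\frac{\nu(\gamma)}{tm}\ge\frac{\Psi_U(\lambda)-1}{\lambda}.
\]
By Weyl's law \cite[Section~XIII.15]{rs}, the Dirichlet or Neumann Laplacian on a polygon has $(\text{area}+o(1))\lambda/(4\pi)$ eigenvalues below $\lambda$. Also, $ds$ is $|\bn_v|$ times the element of normal distance. Fatou's lemma therefore gives
\[
 \liminf_{\lambda\to\infty}\frac{\Psi_U(\lambda)}{\lambda}\ge\frac{|U|}{4\pi}\sum_v|\bn_v|^3=c_0 .
\]
This proves the lower bound in (ii).

\subsection{Upper bounds}

Sections of a Lipschitz set need not be Lipschitz. The next lemma supplies what we need instead.

\begin{lemma}\label{lm:section}
For almost every $s$, the space $\widetilde H_s$ of functions in $H^1(\Sigma_{v,s})$ that vanish outside $\overline\Omega$ equals $H_0^1(\Omega\cap\Sigma_{v,s})$.
\end{lemma}
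\begin{proof}
Identify the tori by normal translation. Let $g$ belong to a countable dense subset of $H^1(\Sigma_{v,0})$, and let $f(s)$ be its $H^1$-orthogonal projection onto $\widetilde H_s$. Then $f(s)$ is the limit, as $l\to\infty$, of the minimizers of
\[
 \|f-g\|_{H^1}^2+l\int_{\Sigma_{v,s}}\dist(y,\Omega)|f|^2 .
\]
These minimizers are continuous in $s$. So $f$ defines a measurable function on $Y$ that vanishes outside $\overline\Omega$ and has $f,D_vf\in L^2$.

Use a partition of unity, translate each boundary piece into $\Omega$, and mollify. Since $D_v$ has constant coefficients, this approximates $f$ by functions in $C_c^\infty(\Omega)$ in the norm $\|f\|_{L^2}+\|D_vf\|_{L^2}$. A subsequence converges in $H^1(\Sigma_{v,s})$ for almost every $s$, and for these $s$ we have $f(s)\in H_0^1(\Omega\cap\Sigma_{v,s})$. The countably many projections are dense in $\widetilde H_s$. The reverse inclusion is clear.
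\end{proof}

We treat (i) and (ii) together. Put $\lambda=t/h^2$, which is either fixed or tends to infinity. Fix $\sigma\in(0,1)$ and smooth periodic functions $\chi,\beta\ge0$, with $\chi\le1_\Omega$ and $\beta=0$ on $\Omega$. On $H^1(\Sigma_{v,s})$ define
\[
 \mathfrak h_{v,s}(f)=\int_{\Sigma_{v,s}}(\chi^2+\sigma)|D_vf|^2+\lambda(\beta^2-1-K_0\sigma)|f|^2 .
\]
The constant $K_0$, chosen in Step 2, does not depend on $\sigma,\chi,\beta$. Let $\bar\jmath_v(s)$ be the number of nonpositive eigenvalues of this form. Steps 1--3 prove that
\begin{equation}\label{eq:reduce}
 \nu(\gamma)\le\sum_{v\in V}\sum_{p=0}^{q_vN-1}\bar\jmath_v(ph)+o(th^{-3}).
\end{equation}

\medskip\noindent{\bf Step 1: localization in frequency.}
Take a subspace of $\cN(C)$ of dimension $\nu(\gamma)$ on which $a(\be)\le t\,\be^\HH\cE\be$. Put $\varrho=t^{2/5}$. Let $X$ consist of the elements of this subspace with $\hat\be(\theta)=0$ for $|\theta|\le2\varrho$. The codimension of $X$ is $O(\varrho^3h^{-3})=o(th^{-3})$.

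Let $\be\in X$ with $\|\be\|=1$, and put $\boldsymbol\rho=t^{-1/2}(\be-\Pi P\be)$. All estimates below are uniform in $\be$. By \eqref{eq:coercive} and the identity $P\boldsymbol\rho=t^{-1/2}P(I-\Pi)P\be$,
\begin{equation}\label{eq:rho}
 \|(I-P)\be\|^2\le Kt,\qquad\|\boldsymbol\rho\|\le K,\qquad\|P\boldsymbol\rho\|^2\le\be^\HH\cE\be/\eps_i=1+O(t).
\end{equation}
Let $\zeta$ equal $1$ on $[0,1]$, vanish on $[2,\infty)$, and be linear in between. For a large fixed $\Lambda$, define
\[
 \zeta_v(\theta)=\zeta\Bigl(\frac{\dist(\theta,Z_v)}{\Lambda\sqrt t}\Bigr)\Bigl(1-\zeta\Bigl(\frac{|\theta|}{\varrho}\Bigr)\Bigr),
 \qquad f_v=|\bn_v|^{-1}\bn_v^\T\Op(\zeta_v)\be .
\]
Since $\sqrt t=o(\varrho)$, for small $t$ the $\zeta_v$ have disjoint supports and Lipschitz constants at most $2/(\Lambda\sqrt t)$. Multiplication by $\ee^{\ii\xi\cdot y}$ shifts $\theta$ by $\Delta\xi$. Expanding $\chi$ and $\beta$ in Fourier series, we see that their commutators with $\Op(\zeta_v)$ have norm at most
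\begin{equation}\label{eq:comm}
 K'/\Lambda,
\end{equation}
because $h/\sqrt t$ is bounded. Here and below, $K'$ may depend on $\chi$, $\beta$ and a lower bound for $\lambda$, but not on $\Lambda$ or $h$.

\medskip\noindent{\bf Step 2: the symbol near a circle.}
Write a point of $\Theta$ in the support of $\zeta_v$ as
\[
 \theta=\alpha v+h\bar\Delta\xi,\qquad\xi\perp\bn_v,\qquad h|\xi|\le K\Lambda\sqrt t,\qquad c\varrho\le|\alpha|\le\pi .
\]
Extend the corresponding plane wave to $Y$ as $\exp(\ii(\alpha\bn_v/h+\xi)\cdot y)$. This extends $f_v$ to a smooth function, and $D_v$ multiplies its Fourier coefficients by $\ii\xi/|\bn_v|$. Taylor's formula, applied separately for $v_\ell=0$ and $v_\ell=1$, gives
\[
 d=(\ee^{\ii\alpha}-1)\bn_v+O(h|\xi|),\qquad
 d+\ee^{\ii\alpha}\bar d=(\ee^{\ii\alpha}-1)\,\ii hR_v\xi+O(h^2|\xi|^2).
\]
Let $\Pi_v$ be the orthogonal projection onto the span of $\bn_v$. Since $h|\xi|=o(|\alpha|)$, the symbol of $\Pi$ is $\Pi_v+o(1)$. Since $\hat\be(\theta)$ is a multiple of $d$, we also have $\|f_v\|=\|\Op(\zeta_v)\be\|+o(1)$.

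The symbol of $I-\Pi$ annihilates $\bar d$, and $R_v\xi\perp\bn_v$. So it maps $d$ to
\[
 (\ee^{\ii\alpha}-1)\bigl(\ii hR_v\xi+o(\sqrt t)\bigr).
\]
Using $(I-\Pi)\boldsymbol\rho=t^{-1/2}(I-\Pi)\be$ and $\|\boldsymbol\rho\|\le K$, we obtain, in the norm of grid functions,
\begin{equation}\label{eq:key}
 \lambda^{-1/2}R_vD_vf_v=(I-\Pi_v)\Op(\zeta_v)\boldsymbol\rho+o(1).
\end{equation}
Combine \eqref{eq:rho}--\eqref{eq:key} with $\sum_v\zeta_v^2\le1$. For a suitable constant $K_0$ and all small $h$,
\begin{equation}\label{eq:three}
\begin{gathered}
 \lambda^{-1}\sum_v\|D_vf_v\|^2\le K_0-1,\qquad
 \lambda^{-1}\sum_v\|\chi D_vf_v\|^2\le1+K'/\Lambda+o(1),\\
 \sum_v\|\beta f_v\|^2\le K'/\Lambda+o(1).
\end{gathered}
\end{equation}
Finally, \eqref{eq:tube} and Chebyshev's inequality give
\begin{equation}\label{eq:mass}
 1-K/\Lambda^2-o(1)\le\sum_v\|f_v\|^2\le1 .
\end{equation}

\medskip\noindent{\bf Step 3: passage to the sections.}
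By \eqref{eq:three} and \eqref{eq:mass}, if $\Lambda$ is large and then $h$ is small,
\begin{equation}\label{eq:neg}
 \sum_v\sum_x\bigl[(\chi^2+\sigma)|D_vf_v|^2+\lambda(\beta^2-1-K_0\sigma)|f_v|^2\bigr]\le-\sigma\lambda/2 .
\end{equation}
Replace the sum over each layer by the number of its nodes times the mean over its torus. If $\chi^2$ and $\beta^2$ were trigonometric polynomials, this would change nothing for small $h$. Indeed, all tangential frequencies would be $o(1/h)$, while the layer is a translate of $h$ times a fixed plane lattice. For the actual weights, uniform approximation by such polynomials, together with \eqref{eq:three} and \eqref{eq:mass}, shows that the change in \eqref{eq:neg} is $o(\lambda)$.

Consequently, the linear map $\be\mapsto(f_v|_{\Sigma_{v,ph}})_{v,p}$ is injective on $X$. On its image, a direct sum of positive multiples of the forms $\mathfrak h_{v,ph}$ is negative definite. This proves \eqref{eq:reduce}.

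\medskip\noindent{\bf Step 4: conclusion of (i).}
The eigenvalues of $\mathfrak h_{v,s}$ are continuous in $s$, so $\bar\jmath_v$ is upper semicontinuous. It is bounded by its value for $\chi=\beta=0$. By \eqref{eq:reduce} and Fatou's lemma,
\[
 \limsup h\nu(\gamma)\le\sum_v\int_0^{q_v}\bar\jmath_v(s)\,ds .
\]
Along a sequence, let $\chi$ increase to $1_\Omega$ and let $\beta$ increase to infinity at every point outside $\overline\Omega$. Then $\bar\jmath_v(s)$ decreases to some integer $j$.

The first $j$ orthonormal eigenfunctions remain bounded in $H^1(\Sigma_{v,s})$. A subsequence converges, weakly in $H^1$ and strongly in $L^2$, to an orthonormal system in $\widetilde H_s$. By monotonicity and weak lower semicontinuity, its span satisfies
\[
 \int_{\Omega\cap\Sigma_{v,s}}|D_vf|^2\le\lambda(1+K_0\sigma)\int_{\Sigma_{v,s}}|f|^2 .
\]
By Lemma~\ref{lm:section}, $j\le\#\{l:\lambda_l(v,s)\le\lambda(1+K_0\sigma)\}$ for almost every $s$. Dominated convergence, followed by $\sigma\to0$, gives $\limsup h\nu(\gamma)\le\Psi_\Omega(\lambda+0)$.

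\medskip\noindent{\bf Step 5: conclusion of (ii).}
Now $\lambda\to\infty$. Divide each torus into small parallelograms on which $\chi$ and $\beta$ are nearly constant. Neumann bracketing and Weyl's law give, uniformly in $s$,
\[
 \bar\jmath_v(s)\le\frac{\lambda|\bn_v|^2}{4\pi}\int_{\Sigma_{v,s}}\frac{(1+K_0\sigma-\beta^2)_+}{\chi^2+\sigma}+o(\lambda).
\]
Since $\lambda/h=th^{-3}$, estimate \eqref{eq:reduce} yields
\[
 \limsup\frac{h^3\nu(\gamma)}{t}\le\sum_v\frac{|\bn_v|^3}{4\pi}\int_Y\frac{(1+K_0\sigma-\beta^2)_+}{\chi^2+\sigma}.
\]
Let $\chi$ and $\beta$ increase as in Step 4, and then let $\sigma\to0$. Since $\partial\Omega$ has measure zero, the integral tends to $|\Omega|$. Hence $\limsup\nu(\gamma)/(tm)\le c_0$, and the proof is complete.\qed

\end{document}
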